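# On the optimal rate of estimating a common chirp rate when the frequencies are not separated

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-component chirp model with equal chirp rates, least squares estimates the chirp rate at the rate $N^{-5/2}$ when the frequencies are fixed and distinct. Radar scatterers, however, can be arbitrarily close. We study the complex model with no condition on the frequencies. The number of components $p$ is fixed, the amplitudes are arbitrary multiples of independent variables with a bounded density, and the chirp rate lies in a known interval of small fixed length. For $p\not\equiv1 \pmod 4$ we prove that the minimax rate is $N^{-2-1/\lfloor 3p/2\rfloor}$ in two settings: estimation from two records with the same chirp rate, and estimation from one record by a list of bounded size. For $p=5,9,\ldots$ our bounds differ by one in the integer $\lfloor3p/2\rfloor$. The estimators need a periodogram and a one-dimensional search over a $(p+1)\times(p+1)$ matrix. For a single estimate from one record we attain $N^{-2-1/(2p)}$, and we prove that the two-record rate is unattainable when $p\equiv3\pmod4$. With worst-case amplitudes and $p\ge3$, no estimator improves on $N^{-2-1/(3p-3)}$. The upper bounds allow stationary linear noise, and the lower bounds hold for white Gaussian noise.

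**Keywords:** Equal chirp rates, minimax rate, unresolved scatterers, forward-backward Hankel matrix, stationary linear process.

## I. Introduction

We consider the complex multi-component chirp model with equal chirp rates,

$$
y(n)=e^{i\beta^0n^2}\sum_{k=1}^{p}\rho_k\xi_k e^{i\alpha_k n}+X(n),\qquad |n|\le N. \tag{1}
$$

Here $\beta^0$ is the chirp rate, $\alpha_k$ is the frequency and $\rho_k\xi_k$ the amplitude of the $k$th component, and $X(n)$ is noise. We call one series (1) a *record*. In inverse synthetic aperture radar, a record is the signal in one range bin and the components are its scatterers. Estimating $\beta^0$ amounts to focusing the image. A translational acceleration of the target gives different range bins the same chirp rate.

Shukla, Kundu, Mitra and Grover [1] studied the real form of (1), and used the complex form in their simulations. They analysed least squares and two sequential estimators, as alternatives to the ambiguity function method of [2] and in continuation of [3]. All three estimate $\beta^0$ at the rate $N^{-5/2}$, with the frequencies held fixed as $N$ grows. The components are then eventually resolved. Their radar example, in contrast, fits twenty components to 64 observations, and they leave the choice of this number open. It is natural to ask how accurately one can focus a scene that cannot be resolved.

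Related questions have sharp answers in two neighbouring problems. Without a chirp, a cluster of $p$ spectral lines has worst-case noise amplification exponent $2p-1$ [4], and the influence of the phases is studied in [5], [6]. In Gaussian mixtures, pointwise and minimax rates differ [7]. The common variance of $k$ components has minimax rate $n^{-1/(2k)}$ [8], with separation-dependent refinements in [9]. A chirp rate is formally an imaginary common variance. However, the proofs for mixtures use positivity of the weights, which has no counterpart in (1). We know of no earlier rate for $\beta^0$ that is uniform over the frequencies.

The aims of this paper are:

- to find the minimax rate for $\beta^0$ over all frequency configurations when the amplitudes are random, and to attain it without a $p$-dimensional search;
- to show that the rate changes if the amplitudes are chosen adversarially or, for $p\equiv3\pmod 4$, if a single estimate must be made from a single record.

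Several ingredients are classical. Reducing the rank of dechirped data is used in [10]. Lindsay [11] estimates a common variance from a Hankel determinant. Forward-backward matrices, and the count $3p/2$ for generic amplitudes, come from array processing [12], [13]. Decimation is used in [4]. The main new step is a singular value bound with the optimal exponent that holds at every frequency configuration, including clusters nested on many scales.

Section II gives the assumptions, the estimators and the theorems. Section III compares the rates, and Section IV concludes. The proofs are in the appendices.

## II. Estimation Methodology

### A. Assumptions

We observe one or more records with the same $\beta^0$. The record index is omitted when possible.

**Assumption 1.** In each record, $X(n)=\sum_j a(j)\epsilon(n-j)$ with $\sum_j|a(j)|<\infty$. The $\epsilon(n)$ are i.i.d. complex variables with mean zero and variance $\sigma^2$.

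**Assumption 2.** The $\xi_k$ of all records are i.i.d. with a bounded density on $\mathbb C$, and are independent of the noise. In each record, $0\le\rho_k\le1$ and $\max_k\rho_k=1$. Otherwise the $\rho_k$ and the real numbers $\alpha_k$ are arbitrary and unknown. They may depend on $N$ and on the record.

**Assumption 3.** $\beta^0$ lies in a known interval $\mathcal I$ of length $c_*$, a small constant independent of $N$.

Assumption 2 covers Gaussian (Swerling) amplitudes and amplitudes uniform on a box. Since $\rho_k=0$ is allowed, $p$ is only an upper bound on the number of components.

Some form of Assumption 3 is necessary. Take $\alpha_k=2\pi k/p$, $\rho_k=1$ and circular Gaussian $\xi_k$. The sum in (1) is then periodic white noise, and $\beta^0$ and $\beta^0+2\pi/p$ give the same law.

Fix an error probability $\eta\in(0,1)$. The constants $c_*,B,\gamma,C,C_1,C_2,N_0$ below depend only on $p$, $\eta$, the density of $\xi_k$ and $\sigma\sum_j|a(j)|$.

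### B. Hankel Statistics

**Step 1.** In each record, let $(\check\omega,\check\beta)$ maximize
$$\Big|\sum_{|n|\le N} y(n)e^{-i(\omega n+\beta n^2)}\Big|$$
over $\omega\in\frac{\pi}{4N}\mathbb Z$ and $\beta\in\mathcal I\cap\frac1{4N^2}\mathbb Z$. Using the first record, put $\mathcal J=[\check\beta-BN^{-2},\check\beta+BN^{-2}]$.

**Step 2.** Let $\ell=\lfloor\gamma N\rfloor$, where $\gamma\le1/(2p+1)$. For a trial rate $\beta$, compress each record to the $4p+1$ numbers
$$
Y_\beta(j)=\frac1\ell\sum_{n=0}^{\ell-1}e^{-n/\ell-i\check\omega n}\,y(j\ell+n)\,e^{-i\beta(j\ell+n)^2},\qquad |j|\le2p .
$$

**Step 3.** For $1\le q\le p$ and $d'+d''=q+1$, form the square matrix with
$$
\text{forward rows }\big(Y_\beta(j+l)\big)_{l=0}^q,\ \ 0\le j<d',\qquad
\text{backward rows }\big(\overline{Y_\beta(-j-l)}\big)_{l=0}^q,\ \ 0\le j<d''.
$$
Let $s_q(\beta)$ be its smallest singular value when $d'-d''=\operatorname{dist}(q+1,4\mathbb Z)$. Let $s_q^+(\beta)$ be its smallest singular value when $d''=0$.

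### C. The Estimators

- **Two records.** $\widehat\beta$ minimizes $\max\{s_p^{(1)}(\beta),s_p^{(2)}(\beta)\}$ over $\mathcal J$.
- **One record.** $\widetilde\beta$ minimizes $s_p^+(\beta)$ over $\mathcal J$.
- **One record, list.** Replace each $Y_\beta(j)$ by its Taylor polynomial in $\beta$ at $\widetilde\beta$, of degree less than $2p$. Call the resulting statistic $\widetilde s_p$. The set
$$\big\{\beta:\ |\beta-\widetilde\beta|\le C_1N^{-2-1/(2p)},\ \ \widetilde s_p(\beta)\le C_2N^{-1/2}\big\}\tag{2}$$
is a union of at most $L_p$ intervals, where $L_p$ depends only on $p$. The list contains one point from each interval.
- **Data-driven order.** Define $\widehat\beta_{\rm ad}$ and $\widetilde\beta_{\rm ad}$ like $\widehat\beta$ and $\widetilde\beta$, replacing $p$ in the criterion by the least $q$ for which the minimum is at most $N^{-1/2}\log N$. Use $q=p$ if there is none.

### D. Main Theorems

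Define
$$
m_q=\lfloor 3q/2\rfloor+\mathbf 1\{q\equiv1\ (\mathrm{mod}\ 4)\}.
$$
Thus $m_0,m_1,m_2,\ldots=0,2,3,4,6,8,9,\ldots$ is strictly increasing. Put $\mu_p=m_p$, except that $\mu_p=m_p-1$ for $p=5,9,13,\ldots$

**Theorem 1.** Under Assumptions 1–3, the constants can be chosen so that each statement below holds with probability at least $1-\eta$. This is so for all $N\ge N_0$ and all $\beta^0$, $\alpha_k$, $\rho_k$.

(a) $|\widehat\beta-\beta^0|\le CN^{-2-1/m_p}$.

(b) Some element of the list is within $CN^{-2-1/m_p}$ of $\beta^0$.

(c) $|\widetilde\beta-\beta^0|\le CN^{-2-1/(2p)}$.

**Theorem 2.** Let $p_*$ be the largest number of frequencies with $\rho_k>0$ that one record has in an arc of length $2N^{-1/2}$. In the setting of Theorem 1, with probability at least $1-\eta$,
$$
|\widehat\beta_{\rm ad}-\beta^0|\le \frac C{N^2}\Big(\frac{\log^2N}{N}\Big)^{1/m_{p_*}},\qquad
|\widetilde\beta_{\rm ad}-\beta^0|\le \frac C{N^2}\Big(\frac{\log^2N}{N}\Big)^{1/(2p_*)} .
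$$

*Proof.* Theorems 1 and 2 are proved in Appendices A and B.

In the next two theorems, the noise is white circular Gaussian and independent across records, and $\mathcal I$ is any fixed interval of positive length.

**Theorem 3.** Let Assumption 2 hold. Fix the number of records, a list size $L$, and $\eta\in(0,1)$. There is $c>0$ with the following property for all large $N$. For every procedure that returns $L$ values, there are parameters under which, with probability at least $1-\eta$, all these values miss $\beta^0$ by at least $cN^{-2-1/\mu_p}$.

**Theorem 4.** (a) Let $p\equiv3\pmod4$, and let the $\xi_k$ be standard complex Gaussian. There are $c,\eta_p>0$ such that, for large $N$, every estimator based on one record has error at least $cN^{-2-1/(m_p+1)}$ with probability at least $\eta_p$, for some parameters.

(b) Let $p\ge3$, and fix the number of records. Replace Assumption 2 by deterministic unknown amplitudes, with moduli in a suitable fixed compact subset of $(0,\infty)$. There is $c>0$ such that, for large $N$, every estimator has error at least $cN^{-2-1/(3p-3)}$ with probability at least $1/3$, for some parameters.

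*Proof.* Theorems 3 and 4 are proved in Appendix C.

**Remark.** Theorems 1 and 3 match, with no logarithmic factor, unless $p=5,9,\ldots$ For fixed distinct frequencies, $p_*=1$ for large $N$. Theorem 2 then gives $N^{-5/2}\log N$ from one record, so the rate of [1] is recovered up to a logarithm without knowing the exact number of components.

## III. Numerical Comparison of the Rates

The table lists the integer $m$ in the rate $N^{-2-1/m}$. A range shows the lower and upper bounds proved here. No simulations are reported.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Two records, or a list from one | 2 | 3 | 4 | 6 | 7–8 | 9 | 10 | 12 |
| One estimate from one record | 2 | 3–4 | 5–6 | 6–8 | 7–10 | 9–12 | 11–14 | 12–16 |
| Worst-case amplitudes | | | ≥6 | ≥9 | ≥12 | ≥15 | ≥18 | ≥21 |

Two unresolved scatterers already lower the optimal two-record rate from $N^{-5/2}$ to $N^{-7/3}$. With twenty it is $N^{-2-1/30}$.

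Step 1 requires $O(N^2)$ fast Fourier transforms. The searches over $\mathcal J$ may use a grid of spacing $N^{-5/2}$, because such a change in $\beta$ moves the matrices by $O_P(N^{-1/2})$. They then cost $O(N^{3/2})$ operations for fixed $p$.

## IV. Conclusion

For random amplitudes and $p\not\equiv1\pmod4$, a common chirp rate can be estimated at the rate $N^{-2-1/\lfloor3p/2\rfloor}$ whatever the frequencies, given a second record or a bounded list. No procedure does better. The rate is attained by the smallest singular value of a small forward-backward matrix.

Three exponents are not settled here: the exact one for $p=5,9,\ldots$, the exact one for a single estimate from a single record when $p\ge2$, and the exact one for worst-case amplitudes. The tuning constants are shown to exist but are not optimized.

## Appendix A: A Uniform Determinant Bound

Fix one record, an order $q\le p$, a real number $\omega$ in place of $\check\omega$, and $\theta=\beta^0-\beta\ne0$. Put
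$$b=\theta\ell^2,\qquad h=\sqrt{2|b|},\qquad z_k=e^{i\alpha_k\ell},$$
and assume $h\le1$. Let $M$ be the noise-free part of either matrix in Step 3. Let $m=m_q$ for the matrix defining $s_q$, and $m=2q$ for the one defining $s_q^+$. For a real number $x$, $\|x\|$ is its distance to $2\pi\mathbb Z$. In this appendix, constants depend only on $p$.

### A. A Gaussian representation

Let $\zeta^2=-i\operatorname{sgn}\theta$, and let $U,U_1,U_2,\ldots$ be independent standard real normal variables. Then $e^{i\theta n^2}=E\,e^{ih\zeta Un/\ell}$. Hence the noise-free part of $Y_\beta(j)$ is
$$
f(j)=\sum_k\rho_k\xi_k\,E\big[\Psi_k(h\zeta U)\,(z_ke^{ih\zeta U})^j\big],\qquad
\Psi_k(w)=\frac1\ell\sum_{n=0}^{\ell-1}e^{i(\alpha_k-\omega)n+(iw-1)n/\ell}. \tag{3}
$$
To obtain $\overline{f(-j)}$, conjugate $\xi_k\Psi_k(h\zeta U)$ and replace $\zeta$ by $\bar\zeta$ in the last factor. We have
$$
|\Psi_k(0)|\asymp\frac1{1+\ell\|\alpha_k-\omega\|},\qquad
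\Big|\frac{\Psi_k(w)}{\Psi_k(0)}-1\Big|\le C|w|e^{|w|}. \tag{4}
$$
The first relation follows by summing the geometric series. The second follows by partial summation, since $e^{-x}(e^{iwx}-1)$ has supremum and total variation $O(|w|e^{|w|})$ on $[0,1]$.

Put $\kappa_k=\rho_k|\Psi_k(0)|$ and $\kappa_*=\max_k\kappa_k$. A superscript $+$ will mean no change, and a superscript $-$ complex conjugation. Given signs $\tau_1,\ldots,\tau_n$, of which $n'$ are $+$ and $n''$ are $-$, define
$$
Z(n',n'')=E\prod_{i<j}\big(\zeta^{\tau_i}U_i-\zeta^{\tau_j}U_j\big)^{1+\mathbf 1\{\tau_i=\tau_j\}},
$$
with the plus signs listed first.

**Lemma 1.** $Z(n',n'')\ne0$ unless $n'$ and $n''$ are both odd.

*Proof.* Expand the rows and symmetrize (Andréief's identity). This shows that $Z(n',n'')$ is $\pm n'!\,n''!$ times the determinant with rows $(E(\zeta U)^{j+l})_{l<n}$ for $j<n'$, and $(E(\bar\zeta U)^{j+l})_{l<n}$ for $j<n''$.

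Entries vanish unless $j\equiv l\pmod2$, so the matrix splits into two blocks. Both are square when $n',n''$ are not both odd. In the block $j=2a+e$, $l=2c+e$, where $e\in\{0,1\}$, the entries are
$$(2a+2c+2e-1)!!\,(\pm i)^{a+c+e}.$$
The two kinds of rows have opposite signs. Divide column $c$ by $(2c+2e-1)!!$. Each entry becomes $(\pm i)^c$ times a polynomial in $c$ of exact degree $a$. Row operations now give a confluent Vandermonde matrix with nodes $i$ and $-i$, which is nonsingular. ∎

### B. Comparing the determinant with its minors

A *configuration* is a list of points, each having an index $k_i\in\{1,\ldots,p\}$ and a sign $\tau_i$. For the matrix defining $s_q^+$, only plus signs are allowed. The weight of a configuration is
$$
W=\prod_i\kappa_{k_i}\prod_{i<j}d(k_i,k_j)^{1+\mathbf 1\{\tau_i=\tau_j\}},\qquad d(k,l)=h+|z_k-z_l|\le3 .
$$
Let $W_*$ be the largest weight of a configuration of $q$ points. Clearly $W_*\ge\kappa_*^qh^{q(q-1)}$.

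Regard $D=\det M$ as a polynomial in $(\xi,\bar\xi)$. Let $\|D\|$ be the largest modulus of its coefficients.

**Lemma 2.** There is $h_0>0$ such that the following hold for $h\le h_0$, whatever the frequencies.

(a) Every $q\times q$ minor of $M$ has modulus at most $C\|\xi\|_\infty^qW_*$.

(b) $\|D\|\ge c\,\kappa_*h^mW_*$.

*Proof.* **Step 1: expansion.** Consider a minor with $n'$ forward and $n''$ backward rows. Give these rows the signs $+$ and $-$, and put $n=n'+n''$. Expand each row by (3) and symmetrize within each sign. The minor equals
$$
\frac1{n'!\,n''!}\sum_{k_1,\ldots,k_n}E\Big[\prod_i\rho_{k_i}\{\xi_{k_i}\Psi_{k_i}(h\zeta U_i)\}^{\tau_i}\;V_+V_-V\Big]. \tag{5}
$$
Here, with $u_i=z_{k_i}e^{ih\zeta^{\tau_i}U_i}$, $V$ is a generalized Vandermonde determinant in all the $u_i$, and $V_\pm$ is one in the $u_i$ of sign $\pm$. Their product is
$$\prod_{i<j}(u_i-u_j)^{1+\mathbf 1\{\tau_i=\tau_j\}}$$
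times a polynomial of bounded degree with bounded coefficients. For the full determinant this polynomial is $\pm1$.

Since $|u_i-u_j|\le C\,d(k_i,k_j)e^{2|U_i|+2|U_j|}$, part (a) follows from (4).

**Step 2: separated configurations.** Take a configuration of $q+1$ points with $d'$ plus signs and $d''$ minus signs. Let $n_k',n_k''$ be its counts at index $k$. Suppose that distinct occupied indices satisfy $|z_k-z_l|\ge\Gamma h$, and that no pair $(n_k',n_k'')$ consists of two odd numbers. Then
$$
\frac{u_i-u_j}{z_{k_i}-z_{k_j}}=1+O\big(\Gamma^{-1}e^{2|U_i|+2|U_j|}\big)\quad\text{if }k_i\ne k_j,
$$
$$
\frac{u_i-u_j}{ihz_{k_i}}=\zeta^{\tau_i}U_i-\zeta^{\tau_j}U_j+O\big(he^{3|U_i|+3|U_j|}\big)\quad\text{if }k_i=k_j .
$$
By (4) and (5), the coefficient of $\prod_k\xi_k^{n_k'}\bar\xi_k^{\,n_k''}$ in $D$ has modulus comparable to
$$W\,\Big|\prod_kZ(n_k',n_k'')+O(h+\Gamma^{-1})\Big|.$$
By Lemma 1, we can fix $\Gamma$ large and $h_0$ small so that this is at least $cW$. It remains to find such a configuration with $W\ge c\kappa_*h^mW_*$.

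**Step 3: reduction to a tree.** Go through the indices in decreasing order of $\kappa_k$. Keep $k$ if $|z_k-z_l|\ge\Gamma h$ for every previously kept $l$. Each index is then within $\Gamma h$ of a kept index whose weight is at least as large. Move the points of a configuration of weight $W_*$ to such kept indices. The result, called the *old* configuration, has weight at least $cW_*$.

For kept indices $k\ne l$, let $\delta(k,l)$ be the minimum, over chains of kept indices from $k$ to $l$, of the largest value of $d$ on a link. Put $\delta(k,k)=h$. Then $\delta\le d\le p\delta$. For each level $\lambda\in[h,3]$, the relation $\delta\le\lambda$ is an equivalence relation. Its classes $\mathcal C$ merge as $\lambda$ grows, from single indices at $\lambda=h$ to one class at $\lambda=3$.

Since $\log(3/\delta)=\int_h^3\mathbf 1\{\delta\le\lambda\}\,d\lambda/\lambda$, every configuration on the kept indices satisfies
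$$
W\asymp\prod_i\kappa_{k_i}\,\exp\Big(-\int_h^3\sum_{\mathcal C}e(n_{\mathcal C}',n_{\mathcal C}'')\,\frac{d\lambda}\lambda\Big). \tag{6}
$$
Here $n'_{\mathcal C},n''_{\mathcal C}$ count the points of each sign in $\mathcal C$, and, with $n=n'+n''$,
$$
e(n',n'')=\binom n2+\binom{n'}2+\binom{n''}2=\tfrac34n^2-n+\tfrac14(n'-n'')^2 .
$$

**Step 4: adding a point.** Add one point at the first kept index, which has weight $\kappa_*$.

For the matrix defining $s_q^+$ we have $e(n,0)=n(n-1)$. The sum in (6) therefore increases by at most $2q$ at each level. This proves (b) in that case.

For the other matrix, we reassign all signs so that every class at every level satisfies
$$
|n_{\mathcal C}'-n_{\mathcal C}''|=\operatorname{dist}(n_{\mathcal C},4\mathbb Z). \tag{7}
$$
This can be done at each single index. It can be preserved when two groups merge, by reversing all signs in one group if necessary. Indeed, with $\Delta(n)=\operatorname{dist}(n,4\mathbb Z)$, the number $\Delta(n_1+n_2)$ always equals $\Delta(n_1)+\Delta(n_2)$ or $|\Delta(n_1)-\Delta(n_2)|$. After a last global reversal, if needed, the totals are $(d',d'')$. Also, (7) excludes two odd counts at one index. So Step 2 applies to this *new* configuration.

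Let $e_0(n)$ be the minimum of $e(n',n'')$ subject to $n'+n''=n$. Then
$$e_0(n+1)-e_0(n)=\lfloor3n/2\rfloor,$$
and under (7) we have $e=e_0(n)+\mathbf 1\{n\equiv2\ (\mathrm{mod}\ 4)\}$.

Fix a level, and suppose that the class receiving the added point had $n$ old points. Its term in (6) increases by at most $m_n$. The term of any other class increases by at most one, and empty classes contribute nothing. The total increase is thus at most
$$m_n+(q-n)\le m_q,$$
because $m_n$ is a strictly increasing integer sequence. By (6), the new weight is at least $c\kappa_*h^{m_q}W_*$. ∎

## Appendix B: Proofs of Theorems 1 and 2

We use the following published results.

- **(F1)** [14, Theorem 2.2] For $\theta\ne0$, the sum $S(\omega,\theta)=\sum_{|n|\le N}e^{i(\omega n+\theta n^2)}$ satisfies $|S|\le C(N|\theta|^{1/2}+|\theta|^{-1/2})$.
- **(F2)** [15] If $D$ is a nonzero polynomial of degree at most $n$ on a fixed cube, the set $\{|D|\le t\|D\|\}$ has volume at most $Ct^{1/n}$.
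- **(F3)** [16] Projections of semialgebraic sets are semialgebraic, with complexity bounded in terms of the original complexity. Here complexity means the number of variables and the number and degrees of the defining polynomials. A semialgebraic subset of $\mathbb R$ is a union of intervals, possibly points, whose number is bounded in terms of its complexity.
- **(F4)** [17, Chapter 5] In a fixed ball, the $r$-neighbourhood of a semialgebraic set of codimension at least one has volume at most $Cr$, for $r\le1$. The constant depends only on the ball and the complexity.

By (F3), the set (2) consists of at most $L_p$ intervals.

Below, "with high probability" means outside an event whose probability is a prescribed small fraction of $\eta$. Choose $R$ so that $\|\xi\|_\infty\le R$ with high probability.

### A. The preliminary estimator

**Lemma 3.** For suitable $c_*$ and $B$ and large $N$, the following holds in each record with high probability. We have $|\check\beta-\beta^0|\le BN^{-2}$, and $\check\omega$ belongs to the deterministic set
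$$\Omega=\{\text{grid frequencies within }B/N\text{ of some }\alpha_k\text{ with }\rho_k\ge1/B\}.$$

*Proof.* First,
$$E\sup_{\omega,\beta}\Big|\sum_{|n|\le N}X(n)e^{-i(\omega n+\beta n^2)}\Big|\le C\sqrt{N\log N}.$$
For i.i.d. noise, this follows from a net of mesh $N^{-3}$, symmetrization and Hoeffding's inequality. The family of quadratic phases is invariant under time shifts, so summing over $a(j)$ gives the general case.

The signal part of the sum in Step 1 is $\sum_k\rho_k\xi_kS(\alpha_k-\omega,\beta^0-\beta)$. Take $k$ with $\rho_k=1$. At the grid point nearest to $(\alpha_k,\beta^0)$, the coefficient of $\xi_k$ has modulus at least $N$. Since $\xi_k$ has a bounded density, the signal part there has modulus at least $cN$ with high probability.

Hence, at the maximizer, some $k$ satisfies
$$\rho_k|S(\alpha_k-\check\omega,\beta^0-\check\beta)|\ge c'N.$$
This bounds $\rho_k$ from below. For small $c_*$, (F1) gives $|\beta^0-\check\beta|\le CN^{-2}$. Partial summation gives $|S(\omega,\theta)|\le C(1+N^2|\theta|)/\|\omega\|$, and so $\|\alpha_k-\check\omega\|\le C/N$. ∎

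The size of $\Omega$, modulo $2\pi$, is bounded independently of $N$. By (4), $\kappa_*\ge cB^{-2}$ for each $\omega\in\Omega$. Neither bound depends on $\gamma$.

### B. A bound on the error at every trial rate

Let $\mathcal N=\{\beta:|\beta-\beta^0|\le2BN^{-2}\}$. On the event of Lemma 3, $\beta^0\in\mathcal J\subset\mathcal N$.

**Proposition 1.** For suitable $\gamma$ and $C$, each statement below holds with high probability, simultaneously for $1\le q\le p$.

(i) If $q\ge p_*$, then $s_q(\beta^0)$ and $s_q^+(\beta^0)$ are at most $CN^{-1/2}$ in each record.

(ii) At any one deterministic $\beta\in\mathcal N$,
$$(N^2|\beta-\beta^0|)^{m_q/2}\le C\{s_q(\beta)+N^{-1/2}\}.$$

(iii) With two records, for all $\beta\in\mathcal N$,
$$(N^2|\beta-\beta^0|)^{m_q/2}\le C\{\max_{r}s_q^{(r)}(\beta)+N^{-1/2}\}.$$

(iv) With one record, for all $\beta\in\mathcal N$,
$$(N^2|\beta-\beta^0|)^{q}\le C\{s_q^+(\beta)+N^{-1/2}\}.$$

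*Proof.* By Lemma 3 and a union bound, we may fix $q$ and fix $\omega\in\Omega$ in each record. We first choose a small number $t$, and then choose $\gamma$ so that $h$ is as small as required throughout $\mathcal N$. Constants multiplying powers of $t$ below do not depend on $\gamma$.

*Noise.* Assumption 1 gives
$$E\Big|\sum_n v_nX(n)\Big|^2\le\sigma^2\Big(\sum_j|a(j)|\Big)^2\sum_n|v_n|^2.$$
Expand $e^{i\theta n^2}$ in its power series, and use $|\theta|n^2\le2B$. The supremum over $\mathcal N$ of the noise part of $Y_\beta(j)$ then has expectation $O(N^{-1/2})$. Thus, with high probability, every statistic is within $CN^{-1/2}$ of the corresponding $s_{\min}(M)$, uniformly on $\mathcal N$. Also, $h^2\asymp N^2|\theta|$ once $\gamma$ is fixed. For (ii)–(iv) it therefore suffices to bound $s_{\min}(M)$ below by a multiple of $h^m$.

*Proof of (i).* At $\theta=0$, each component contributes a matrix of rank one to $M$. By (4), components farther than $N^{-1/2}$ from $\omega$ contribute $O(N^{-1/2})$. At most $p_*\le q$ components remain.

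*Proof of (ii).* For $\|\xi\|_\infty\le R$, Cramer's rule and Lemma 2 give
$$
s_{\min}(M)\ge c\,h^m\,|D(\xi)|/\|D\| . \tag{8}
$$
By (F2) and the bounded density, for each fixed $b$,
$$
P\big(s_{\min}(M)\le3th^m,\ \|\xi\|_\infty\le R\big)\le Ct^{1/(p+1)}. \tag{9}
$$
This proves (ii).

*A polynomial approximation.* Let $J=(p+1)^2$. Obtain $M^J$ from $M$ by replacing $e^{i\theta n^2}$ with its Taylor polynomial in $\theta$ of degree less than $J$. The entries of $M^J$ are polynomials in $(b,\xi,\bar\xi)$ of bounded degree. Put $D^J=\det M^J$.

We have $\|M-M^J\|\le Ch^{2J}$ for $\|\xi\|_\infty\le R$, and $\|D-D^J\|\le Ch^{2J}$. Lemma 2 gives $\|D\|\ge ch^{m+q(q-1)}$, and this exponent is less than $2J$. For small $\gamma$, therefore,
$$
\|M-M^J\|\le th^m,\qquad\|D-D^J\|\le t\|D\|\qquad\text{throughout }\mathcal N. \tag{10}
$$

*Proof of (iii).* Fix $b_1>0$. For record $r$, let $E_r$ be the set of $b$ arising from $\mathcal N$ such that
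$$|b|\ge b_1\quad\text{and}\quad s_{\min}(M^J)\le2th^m.$$
Set $E_r=\emptyset$ if that record has $\|\xi\|_\infty>R$.

By (F3), $E_r$ is a union of closed intervals whose number is bounded in terms of $p$. By (9) and (10), each fixed $b$ belongs to $E_r$ with probability at most $Ct^{1/(p+1)}$.

If $E_1$ meets $E_2$, then an endpoint of one set belongs to the other. The two sets are independent. Conditioning on the set that supplies the endpoint gives
$$P(E_1\cap E_2\ne\emptyset)\le Ct^{1/(p+1)}.$$
Let $b_1\downarrow0$. By (10), with high probability, at every $b\ne0$ at least one record has $s_{\min}(M)>th^m$.

*Proof of (iv).* Now $D$ and $D^J$ are holomorphic polynomials in $\xi$. Suppose that $\|\xi\|_\infty\le R$ and $|D(\xi)|\le t\|D\|$ for some $b\neq0$. By (10), $|D^J(\xi)|\le Ct\|D^J\|$.

If $D^J$ has no zero within distance $r\le1$ of $\xi$, factoring it on complex lines through $\xi$ gives
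$$\|D^J\|\le C\sup_{|v|\le1}|D^J(\xi+v)|\le C(2/r)^{q+1}|D^J(\xi)|.$$
Hence, for small $t$, $\xi$ is within $Ct^{1/(q+1)}$ of a zero of $D^J$.

For each $b\ne0$, the polynomial $D^J$ is nonzero by (10), so its zero set has real dimension at most $2p-2$. The union of these zero sets over the real parameter $b$ is semialgebraic, of bounded complexity and of dimension at most $2p-1$. By (F4), the supposed event has probability at most $Ct^{1/(q+1)}$. Outside it, (8) gives $s_{\min}(M)\ge cth^{2q}$ for all $b$. ∎

### C. Completion of the proofs

By (i), the minima defining $\widehat\beta$ and $\widetilde\beta$ are at most $CN^{-1/2}$. Parts (iii) and (iv), with $q=p$, give Theorem 1(a) and (c).

For the list, take $C_1$ from Theorem 1(c). On the interval $|\beta-\widetilde\beta|\le C_1N^{-2-1/(2p)}$, the Taylor remainder gives
$$|\widetilde s_p-s_p|\le CN^{-2}\sum_n|y(n)|=O_P(N^{-1}).$$
By (i), the set (2) contains $\beta^0$ when $C_2$ is large. By (ii), it contains neither of the deterministic points $\beta^0\pm C_3N^{-2-1/m_p}$ when $C_3$ is large. The interval of (2) that contains $\beta^0$ therefore lies between these points. This proves Theorem 1(b).

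For Theorem 2, (i) shows that the selected order is at most $p_*$ for large $N$. Apply (iii) or (iv) at the selected order, where the criterion is at most $N^{-1/2}\log N$, and use the monotonicity of $m_q$ and $2q$. ∎

## Appendix C: Proofs of Theorems 3 and 4

Fix $\beta_*$ in the interior of $\mathcal I$, an integer $m$, and a small $\varepsilon>0$. In this appendix, put
$$
h=(\varepsilon N^{-1/2})^{1/m},\qquad \rho_k=1,\qquad \alpha_k=hx_k/N,\qquad\beta^0=\beta_*+uh^2/N^2,
$$
where $u$ and the $x_k$ are real and bounded. A unit change in $u$ changes $\beta^0$ by $\varepsilon^{2/m}N^{-2-1/m}$.

After multiplication by $e^{-i\beta_*n^2}$, the signal is $F(hn/N)$, where
$$F(s)=e^{ius^2}\sum_k\xi_ke^{ix_ks}.$$
The first $m$ Taylor coefficients of $F$ are equivalent to the linear functional
$$
\Theta(u,x,\xi):\ f\longmapsto\sum_k\xi_k\,(e^{-iu\partial^2}f)(x_k)
$$
on polynomials of degree less than $m$. We have $\Theta(u,\cdot)=T_u\Theta(0,\cdot)$, where $T_u$ is a continuous one-parameter group of linear maps of $\mathbb C^m$.

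The Taylor remainder has Euclidean norm at most $C\varepsilon\sum_k|\xi_k|$ over the sample. Dropping it changes the law of the data by a total variation distance that tends to zero with $\varepsilon$, uniformly in $N$. Up to this error, the data depend on the parameters only through $\Theta$. Write $G(z)=\prod_k(z-x_k)$.

### A. Proof of Theorem 3

Take $m=\mu_p$. In each record, independently, give $x$ the uniform prior on $[0,1]^p$.

Let $p\ge2$. We claim that $\Theta(0,\cdot):\mathbb R^{3p}\to\mathbb C^m$ has a surjective differential at some point. Choose distinct $x_k$, and take $\lfloor p/2\rfloor$ of the $\xi_k$ equal to $1$ and the others equal to $i$.

A real linear form annihilating the range of the differential is given by a complex polynomial $f$ with
$$f(x_k)=0,\qquad \operatorname{Re}\{\xi_kf'(x_k)\}=0\qquad\text{for all }k.$$
Thus $f=Gg$ with $\deg g<\lfloor p/2\rfloor$. The real and imaginary parts of $g$ each have at least $\lfloor p/2\rfloor$ real zeros. So $g=0$, which proves the claim.

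The map is polynomial, so it is a submersion almost everywhere. Hence $\Theta(0,x,\xi)$ has a density, and the law of $T_u\Theta(0,x,\xi)$ converges to it in total variation as $u\to0$. For $p=1$ and $m=2$ this convergence is trivial, since $T_u$ is the identity.

Choose $u_0$ and $\varepsilon$ so that, for every $u\in[0,u_0]$, the law of all the data is within $\eta/2$ of its law at $u=0$. Take $H\ge2L/\eta$ values of $u$ in this interval with spacing $u_0/H$. A list can be within half a spacing, strictly, of at most $L$ of them. For one of these values, the probability of that event is therefore at most $L/H+\eta/2\le\eta$. An average over $x$ is at least the infimum over $x$, and the theorem follows. ∎

### B. Proof of Theorem 4(a)

Put $d=(p+1)/2$, which is even, and $m=p+d=m_p+1$. Then $\Theta$ is a polynomial map between real spaces of dimension $3p+1$.

It suffices to find two regular points of $\Theta$ with the same image and different values of $u$. Indeed, give $(u,x)$ uniform priors near these two points, with separated ranges of $u$. The Gaussian density is positive, so both laws of $\Theta$ dominate a multiple of Lebesgue measure on a common ball. For small $\varepsilon$, the two laws of the data are then at total variation distance bounded away from one. Le Cam's two-point bound gives the result.

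*The Jacobian changes sign.* Take $u=0$ and distinct $x_k$, and put $c_k=\xi_kG'(x_k)$. As in the preceding proof, write $f=Gg$ with $\deg g<d$. Up to a nonzero factor depending on $x$, the Jacobian is the determinant of the $p+1$ real forms
$$
g\mapsto\operatorname{Re}\{c_kg(x_k)\}\quad(k\le p),\qquad
g\mapsto\operatorname{Im}\sum_kc_k\Big(2g'+\frac{G''}{G'}g\Big)(x_k).
$$
Let $g_0=(z-i)^{d-1}$ and $c_k=i\lambda_k/g_0(x_k)$, with real $\lambda_k\ne0$.

If the first $p$ forms vanish at $g$, then $\operatorname{Im}(g\bar g_0)$, a real polynomial of degree at most $p-1$ on $\mathbb R$, has $p$ zeros. It is therefore zero. Since $g_0$ and $\bar g_0$ are coprime, $g\in\mathbb Rg_0$. Thus these $p$ forms are independent, and $\Theta(0,\cdot)$ is an immersion at this point.

The Jacobian is a nonzero multiple of
$$
\prod_k\lambda_k\cdot\sum_k\lambda_kB_k,\qquad B_k=\operatorname{Re}\Big(\frac{2g_0'}{g_0}+\frac{G''}{G'}\Big)(x_k).
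$$
For generic $x$, all the $B_k$ are nonzero. So the Jacobian changes sign at a point where $\Theta(u,\cdot)$ is an immersion. Removing the set $\sum_k\xi_k=0$, which has codimension two, leaves a small ball connected. We may therefore assume that $\sum_k\xi_k\ne0$ at the point of sign change.

*The map folds.* Near that point, choose $3p$ real coordinates $v$ of $\Theta$ so that $(u,v)$ are analytic coordinates on a box. Let $\phi(u,v)$ be the remaining coordinate of $\Theta$. Then $\partial_u\phi$ takes both signs.

If every $\phi(\cdot,v)$ were injective, continuity would make them all increasing or all decreasing. Hence some $\phi(\cdot,v)$ is not injective. If it is also nonconstant, it takes some value at two points with nonzero derivative, as required.

Suppose that it is constant. Then there is a functional $\Lambda$ with $\Lambda(1)\ne0$ such that $T_{-u}\Lambda$ lies in the range of $\Theta(0,\cdot)$ for an interval of $u$. Put $\nu_j(u)=(T_{-u}\Lambda)(z^j)$. Consider the square matrix with rows $(\nu_{j+l})_{l\le p}$ and $(\bar\nu_{j+l})_{l\le p}$, for $j<d$. It is singular on that interval, because the coefficients of the corresponding real polynomial $G$ give a null vector.

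Its determinant is a polynomial in $u$, so it vanishes identically. But as $u\to\infty$,
$$(2u)^{-j/2}\nu_j(u)\to\Lambda(1)\,E(\zeta U)^j,\qquad \zeta^2=i.$$
The suitably normalized determinant thus tends to a nonzero multiple of $|\Lambda(1)|^{p+1}Z(d,d)$. This is nonzero by Lemma 1, since $d$ is even. We have a contradiction. ∎

### C. Proof of Theorem 4(b)

Take $m=3p-3$. It suffices to solve
$$\Theta(u,x,a)=\Theta(0,x',a')$$
with $u\ne0$ and all $a_k,a_k'\ne0$. We then use these two scenes in every record, take $\varepsilon$ small, and apply the two-point bound.

*The frequencies.* Let $\mathcal L=3(1-z^2)\partial^2+4z\partial$. It acts triangularly on polynomials, with diagonal entries $\Lambda_n=n(7-3n)$, which are distinct for distinct integers $n\ge0$. Hence $\mathcal L-\Lambda_p$ is invertible on polynomials of degree less than $p$, and there is a unique monic $G_0$ of degree $p$ with $\mathcal LG_0=\Lambda_pG_0$.

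Differentiating this equation shows that $G_0'$ is a multiple of the Gegenbauer polynomial $C_{p-1}^{(-1/6)}$. It therefore has $p-1$ simple zeros in $(-1,1)$ [18]. At these zeros, $3(1-z^2)G_0''=\Lambda_pG_0$, and $\Lambda_p<0$ for $p\ge3$. So the local maxima of $G_0$ are positive and its local minima are negative. Thus $G_0$ has $p$ simple real zeros $x_k^0$. None is $\pm1$, because $\Lambda_pG_0(\pm1)=\pm4G_0'(\pm1)\ne0$.

For $x$ near $x^0$ and $\deg f<m$, the residues of $(1-z^2)f/G^3$ sum to zero. This gives an identity with smooth real coefficients,
$$
\sum_k\big[a_k(x)f''(x_k)+e_k(x)f'(x_k)-w_k(x)f(x_k)\big]=0, \tag{11}
$$
where
$$
a_k(x)=\frac{1-x_k^2}{2G'(x_k)^3}\ne0,\qquad e_k(x)=-\frac{(\mathcal LG)(x_k)}{2G'(x_k)^4}.
$$
In particular, $e(x^0)=0$. We also have $(\mathcal LG)(x_k)=\{(\mathcal L-\Lambda_p)(G-G_0)\}(x_k)$. The invertibility of $\mathcal L-\Lambda_p$ shows that $x\mapsto e(x)$ has an invertible differential at $x^0$.

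*The perturbation.* For $a,w\in\mathbb C^p$ and $x,v\in\mathbb R^p$, define
$$
\Phi(u;a,w,v,x)=\frac iu\big\{\Theta(u,x,a)-\Theta(0,x+uv,a-iuw)\big\}.
$$
This is a polynomial map. At $u=0$ it is the functional
$$f\mapsto\sum_k\big[a_kf''(x_k)-ia_kv_kf'(x_k)-w_kf(x_k)\big].$$
By (11), it vanishes at $(a(x^0),w(x^0),0,x^0)$.

At that point, varying $a$ and $w$ gives all complex multiples of $f''(x_k^0)$ and $f(x_k^0)$. Varying $v$ gives all imaginary multiples of $f'(x_k^0)$. Along $(a(x),w(x),0,x)$, the functional equals $-\sum_ke_k(x)f'(x_k)$. Varying $x$ in this way gives all real multiples of $f'(x^0_k)$.

A polynomial of degree less than $3p$ with $p$ triple zeros vanishes. Hence the differential of $\Phi(0;\cdot)$ is surjective. The implicit function theorem now gives a zero of $\Phi$ for small $u\ne0$, with all $a_k$ and $a_k-iuw_k$ nonzero. ∎
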